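# The Optimal Client Scheduling Exponent in Federated Gaussian Ridge Regression with Many Unequal Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server with few resource blocks (RBs) must decide how often to hear from clients whose datasets differ in size and content. We determine the best long-run outcome for ridge regression with Gaussian data, matched regularization, and classes on disjoint feature blocks. First the dimension $d$ grows, and then the training duration. We optimize over all schedulers and all learning algorithms with $o(d^2)$-bit uploads, and every client may also send an $o(d)$-bit report in every round. Take $K$ clients with polynomially comparable dataset sizes, a fixed number $B$ of RBs, and memoryless links with success probabilities bounded below. The gap to centralized training then decays with optimal exponent $B\Gamma(1+O(K^{-1/7}))$, where $\Gamma$ is given by an explicit convex program. A staggered periodic schedule that ignores the reports attains it. For Zipf($\sigma$) sizes, a common balanced class mix and reliable links, the gain over round robin is $\Theta(1)$, $\Theta(\ln\ln K)$ or $\Theta(\ln K)$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. On such data with $\sigma>0$, scheduling the most data in each round, which minimizes the bound of Wadu, Samarakoon and Bennis, gives an exponent that is exponentially small in $K$.

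## I. Introduction

In wireless FL, only a few clients can upload in each round. Their datasets are unequal, their links fade, and their processors may miss a deadline. The schedule therefore limits how fast the shared model approaches the centrally trained one.

Many scheduling criteria have been proposed. The policy in [2] maximizes the number of clients that meet a deadline. Random, round robin and proportionally fair policies are compared in [3]. Clients are ranked by their update norms in [4] and by the age of their updates in [5]. Wadu, Samarakoon and Bennis [1] bound the gap $\varepsilon(T)$ to centralized training by $D(1-(1-\beta)\bar s)^T$. Here $D$ is the total sample size, $\beta$ is the local accuracy, and $\bar s$ is the average fraction of the data held by the scheduled clients. Minimizing this bound gives their *quantity-aware* (QAW) policy, which they test under Zipf sizes, class skew and imperfect channel state information (CSI). These works optimize a proxy or analyze a particular algorithm, so they leave open how much scheduling can achieve.

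Optimal visiting frequencies are known in related problems. A square-root rule appears in broadcast scheduling [6] and in accelerated coordinate descent [7], and prescribed nonlinear age costs are treated in [8]. Among converse results, the multi-round bounds of [9] restrict the form of the messages, and those of [10] cover general first-order methods. One-shot weighted ridge regression is analyzed exactly in [11]. Order-wise bounds for noiseless streaming regression with $o(d^2)$ memory are proved in [12]. None of [9]–[12] optimizes a schedule over unequal clients.

The main contribution of this work is the optimal scheduling exponent for many clients in a Gaussian version of the setting of [1] (Theorem 2). No age cost is postulated. An exponential one emerges from the learning problem once age is measured in units of training progress. We then quantify the value of knowing the dataset sizes (Theorem 3) and the loss of round robin and QAW (Theorem 4).

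As a tool, Theorem 1 reduces learning under any schedule to a scalar recursion. Its algorithm is expectation propagation [13], used in decentralized form in [14]. Its converse borrows the Fisher information approach of [15] and the Gaussian side observation of [16]. We prove it in full because the schedule may depend on the data through the reports.

Section II gives the model, Section III derives the optimal policy, Section IV compares policies, and Section V concludes.

## II. System Model and Problem Formulation

A parameter server (PS) serves $K$ clients over $B<K$ RBs.

### A. Scheduling, resource block allocation, and state information

In each round, the PS sees a set of *eligible* RBs for each client. These sets are independent across clients and i.i.d. across rounds, and each contains any given RB with probability at least $q_0>0$. The PS matches clients to eligible RBs. A scheduled client $k$ is *delivered* with known probability $q_k\ge q_0$, independently of everything else. All link states are independent of the data. Let $\mathcal S_t$ be the set delivered in round $t$, so that $|\mathcal S_t|\le B$.

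With perfect knowledge of channels and computing power, eligibility means that the rate and deadline constraints are met, and $q_k=1$. With no such knowledge, all RBs are eligible and $q_k$ is the probability of meeting both constraints.

### B. Dataset distribution

There are $C$ classes, each with its own block of $d$ features. Client $k$ holds $D_{kc}=\lceil\alpha_{kc}d\rceil$ samples of class $c$:
$$y_{kc}=X_{kc}w_c^\star+\sqrt\xi\,z_{kc},\qquad \xi>0 .$$
The entries of $X_{kc}$ are $\mathcal N(0,1/d)$, those of $w_c^\star$ and $z_{kc}$ are $\mathcal N(0,1)$, and all are independent. The numbers $\alpha_{kc}\ge0$ are known. Every client holds some data, and every class is held by at least two clients.

Put $\alpha_c=\sum_k\alpha_{kc}$, and let $\pi_k=\sum_c\alpha_{kc}/\sum_c\alpha_c$ be the data share of client $k$. We call the data *IID* if $\alpha_{kc}=\pi_k\alpha_c$.

### C. Model training using FL

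With $D=\sum_{k,c}D_{kc}$, the training loss is
$$F(w)=\frac1{2D}\sum_c\Big(\sum_k\|y_{kc}-X_{kc}w_c\|^2+\xi\|w_c\|^2\Big).$$
Let $w^\circ$ be its minimizer. Each round has three stages:

1. Every client sends a report of $o(d)$ bits over a free control channel, for example its local loss or update norm.
2. The PS schedules clients.
3. Each delivered client uploads $o(d^2)$ bits.

Messages are arbitrary functions of the sender's data, the past transcript and random seeds. Computation and the downlink are unlimited. After $T$ rounds the PS outputs $w(T)$, with gap $\varepsilon(T)=F(w(T))-F(w^\circ)$.

Let $\varepsilon^\star(T)$ be the infimum of the $\epsilon$ for which some sequence of protocols has $\liminf_{d\to\infty}\Pr[\varepsilon(T)\le\epsilon]\ge1/2$. The *optimal exponent* is the rate
$$\rho^\star:\qquad -\tfrac1T\ln\varepsilon^\star(T)\quad\text{as }T\to\infty. \tag{1}$$
Every bound on an exponent below holds for both the lower and the upper limit. The exponent of a given scheduling rule is defined in the same way, with the learning algorithm still free.

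## III. Optimal Client Scheduling and RB Allocation Policy via a Progress Clock

### A. Decoupling the schedule from the learning algorithm

Fix a class and drop its index. Let $\phi(x)=x/(1+\xi x)$, and let $\Lambda^\circ$ be the positive root of $\Lambda=1+\alpha\phi(\Lambda)$. Start from $\lambda_k(0)=0$ and write $\Lambda(t)=1+\sum_k\lambda_k(t)$. For $k\notin\mathcal S_t$, keep $\lambda_k(t)=\lambda_k(t-1)$. For $k\in\mathcal S_t$, set
$$\nu=\Lambda(t-1)-\lambda_k(t-1),\qquad x=\nu+\alpha_k\phi(x),\qquad\lambda_k(t)=\alpha_k\phi(x), \tag{2}$$
where $x=x_k(t)$ is the unique positive root.

In expectation propagation, the PS stores vectors $h_k$, initially zero, and outputs $\sum_kh_k/\Lambda(T)$. With $h_{-k}=\sum_{j\ne k}h_j$ taken from the previous round, a delivered client replaces $h_k$ by
$$x\,(\nu I+X_k^\top X_k/\xi)^{-1}(h_{-k}+X_k^\top y_k/\xi)-h_{-k}. \tag{3}$$

**Theorem 1.** *Fix $T$ and let $d\to\infty$. Evaluate $\mathcal E(T)=\sum_c\big(1/\Lambda_c(T)-1/\Lambda_c^\circ\big)$ on the realized sets $\mathcal S_1,\dots,\mathcal S_T$. For any link process independent of the data, every protocol satisfies*
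$$\|w(T)-w^\circ\|^2/d\ \ge\ \mathcal E(T)-o_P(1).$$
*Update (3) attains $\mathcal E(T)+o_P(1)$ with $O(d\ln d)$ bits per upload.*

*Proof:* See Appendix A.

With probability tending to one, the eigenvalues of $\nabla^2F$ are all $\Theta(1/d)$. Thus $\varepsilon(T)$ is within constant factors of $\|w(T)-w^\circ\|^2/d$.

### B. The cost of a stale client

For each class, define
$$\Delta(t)=\Lambda^\circ-\Lambda(t),\qquad p_k=\frac{\alpha_k}{(1+\xi\Lambda^\circ)^2},\qquad\theta=\sum_kp_k .$$
Then $\theta\le\alpha\phi(\Lambda^\circ)/\Lambda^\circ<1$, and $\mathcal E(T)$ is within constant factors of $\max_c\Delta_c(T)$. Let $\tau_k(t)$ be the last round up to $t$ in which $k$ was delivered, or $0$ if there is none.

**Lemma 1.** *The sequence $\Delta(t)$ is positive and nonincreasing, and*
$$\Delta(t)\ge\sum_kp_k\Delta(\tau_k(t)). \tag{4}$$
*If every client is delivered infinitely often, then for each $\kappa>0$ and all large $t$,*
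$$\Delta(t)\le e^{\kappa}\sum_kp_k\Delta(\tau_k(t)-1). \tag{5}$$

*Proof:* See Appendix B.

Call $a(t)=\ln(\Delta(0)/\Delta(t))$ the *progress*. Inequality (4) reads
$$\sum_kp_k\big(e^{a(t)-a(\tau_k(t))}-1\big)\le1-\theta .$$
The clients therefore share a fixed budget of staleness. If a client is heard once per $u$ units of progress, its bracket has mean
$$\psi(u)=\frac{e^u-1-u}{u}.$$
Each delivery takes $1/q_k$ attempts on average. This suggests the program
$$\frac1\Gamma=\min_{u_k>0}\ \sum_k\frac1{q_ku_k}\quad\text{subject to}\quad\sum_kp_{kc}\,\psi(u_k)\le1-\theta_c\quad\forall c. \tag{6}$$

The series of $\psi$ has positive coefficients and no constant term. Hence $\psi$ is increasing and convex, $f\mapsto\psi(1/f)$ is convex, and $\psi(u/s)\le\psi(u)/s$ for $s\ge1$. In particular, (6) is convex in the frequencies $1/u_k$. It is strictly feasible, so there are class prices $\mu_c\ge0$ for which its solution satisfies
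$$u_k^2\psi'(u_k)=1+(u_k-1)e^{u_k}=\Big(q_k\sum_c\mu_cp_{kc}\Big)^{-1}. \tag{7}$$

### C. Joint client scheduling and RB allocation

Program (6) enforces the budget only on average. The following policy staggers the clients so that the budget nearly holds at all times.

**Algorithm 1: Staggered periodic scheduling**

1. Solve (6). Put $\kappa=1/\lceil K^{1/3}\rceil$ and $\delta=K^{-1/7}$.
2. Call $k$ *heavy* if $\max_cp_{kc}(e^{u_k}-1)>\kappa$. A heavy client is *due* at the virtual times $\kappa\mathbb Z$.
3. Any other client is due at $o_k+u_k'\mathbb Z$, where $u_k'=K/\lceil K/u_k\rceil$. Let $\mathrm{age}_k(i)$ be $i\kappa$ minus the last due time of $k$ not after $i\kappa$.
4. Draw the phases $o_k$ independently and uniformly from $[0,u_k')$. Redraw until, for all $c$ and all $1\le i\le K/\kappa$,
$$\sum_kp_{kc}\big(e^{\mathrm{age}_k(i)}-1\big)\le(1+\delta)(1-\theta_c). \tag{8}$$
5. For $i=1,2,\dots$, let batch $i$ consist of the clients due in $((i-1)\kappa,i\kappa]$. In each round, give each RB in turn to an eligible, unassigned, undelivered member of the batch, if there is one. Move on when the whole batch has been delivered.
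6. Train with (3).

### D. Convergence and optimality

**Theorem 2.** *Fix $B$, $C$, $\xi$, $q_0$, the class totals $\alpha_c$, and $\chi\ge1$. Uniformly over all systems of Section II with $\min_k\pi_k\ge K^{-\chi}$,*
$$\rho^\star=B\,\Gamma\,\big(1+O(K^{-1/7})\big)\qquad\text{as }K\to\infty,$$
*and Algorithm 1 attains this value.*

*Let $\Gamma_1$ denote $\Gamma$ with all $q_k=1$. The upper bound $B\Gamma_1(1+O(K^{-1/7}))$ holds for every link process independent of the data, even a correlated one known in advance.*

*Proof:* See Appendix C.

Algorithm 1 uses no reports. In this model, scheduling by update norms or local losses therefore gives no first-order gain over scheduling by sample counts and link statistics.

## IV. Comparison of Scheduling Policies

### A. Impact of channel and computing state information

If all $q_k=q$, then $\Gamma=q\Gamma_1$. On memoryless links, perfect state information thus multiplies the optimal exponent by $1/q+o(1)$. For Rayleigh fading whose mean SNR equals the decoding threshold, as in [1], and no binding deadline, this factor is $e$. No channel predictor can exceed the ceiling $B\Gamma_1(1+o(1))$.

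### B. Impact of dataset distribution

In the rest of this section, all $q_k=1$, the class totals are equal, and $\pi_1\ge\dots\ge\pi_K$. Then $\theta_c=\theta$ for all $c$. Define $u_0$ by $\psi(u_0)=(1-\theta)/\theta$, and let $\Gamma_{\rm IID}$ be the value of $\Gamma$ for IID data with the same shares $\pi_k$.

**Theorem 3.**

*(i) For every assignment of classes to clients,*
$$\frac{u_0}K\le\Gamma\le\Gamma_{\rm IID}\le\frac{u_0}{(\sum_k\sqrt{\pi_k})^2}.$$

*(ii) For IID data and $j<k$, the solution of (6) satisfies $1\le u_k/u_j\le\sqrt{\pi_j/\pi_k}$.*

*(iii) For IID data with $\pi_k\propto k^{-\sigma}$ and fixed $\sigma$, as $K\to\infty$,*
$$K\Gamma=\begin{cases}\Theta(1),&0\le\sigma<1,\\ (1+o(1))\ln\ln K,&\sigma=1,\\ (1+o(1))(\sigma-1)\ln K,&\sigma>1.\end{cases}$$

*Proof:* See Appendix D.

With equal dataset sizes, the bounds in (i) coincide, so class skew does not change $\Gamma$. By (ii), program (6) favors larger IID datasets, but by at most the square root of the size ratio.

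### C. Loss of round robin and quantity-aware scheduling

By QAW we mean the rule that chooses, in each round, a matching that maximizes the total share of the scheduled clients. Under perfect CSI, it minimizes the bound of [1].

**Theorem 4.** *Let the data be IID.*

*(i) For fixed $B$, Zipf sizes with fixed $\sigma$, and all RBs always eligible, round robin in any fixed order has exponent $\Theta(1/K)$.*

*(ii) Suppose a rule ignores the messages and almost surely delivers client $K$ in a long-run fraction at most $f$ of the rounds. Its exponent is at most $2f\ln(1/(\theta\pi_K))$.*

*(iii) If $\pi_K<\pi_{K-1}$, then QAW satisfies (ii) with $f=BK^{B-1}(1-q_0)^{K-B}$.*

*Proof:* See Appendix E.

Theorems 2–4 give the three gains over round robin stated in the abstract. For Zipf sizes with $\sigma>0$, they also show that QAW has exponent at most $e^{-\Omega(K)}$ whatever learning algorithm it serves, while the optimum is $\Omega(1/K)$.

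The cause is visible in (4). The bound of [1] tends to zero even if some client is never heard, whereas $\Delta(t)$ then stays above $p_k\Delta(0)$. These conclusions concern long training with many clients. They do not contradict the ten-client experiments of [1], where favoring large datasets was useful.

## V. Conclusion

For high-dimensional Gaussian ridge regression with many clients and subquadratic uploads, program (6) gives the best exponent that scheduling and learning can jointly achieve, to first order. Under Zipf sizes, the value of knowing the dataset sizes changes order at $\sigma=1$. Exact optima for small $K$, participation proportional to $K$, and non-Gaussian data are not covered.

## Appendix

### A. Proof of Theorem 1

Fix a class and drop its index. Write $w$ for its true parameter and $\hat w$ for the output. Let $\omega$ collect the link states, the random seeds and the data of the other classes. Put
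$$A_k=X_k^\top X_k/\xi,\qquad G_k=X_k^\top(y_k-X_kw)/\xi .$$
Constants in this appendix may depend on everything except $d$. We use four standard facts.

- **(F1)** [17] For $\nu>0$ and $R=(\nu I+A_k)^{-1}$, $\operatorname{tr}R^i/d$ converges in probability to a constant $m_i$. The number $x=1/m_1$ solves $x=\nu+\alpha_k\phi(x)$. All moments of $\|A_k\|$ are bounded. The same holds for $\sum_kA_k$, with $\alpha$ in place of $\alpha_k$.
- **(F2)** [18] A *letter of type $k$* is a bounded continuous function of $A_k$ whose normalized trace tends to zero. A *word* is a product of letters in which neighbors have different types. Every nonempty word has expected trace $o(d)$.
- **(F3)** [19] Let $P$ be the law of $X_k$, and let $Y$ be a $P$-centered function of $X_k$ that is $O(1)$-Lipschitz in Frobenius norm. Gaussian concentration and the variational formula for relative entropy give $\mathbb E_{P'}Y^2=O\big((1+\mathrm{KL}(P'\|P))/d\big)$ for every law $P'$.
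- **(F4)** [20], [21] Let $v=\sqrt\eta\,G+\zeta$, where $G$ has finite moments and $\zeta$ is independent standard Gaussian. With $V=\operatorname{Cov}(G|v)$, we have $\frac{d}{d\eta}I(G;v)=\frac12\mathbb E\operatorname{tr}V$ and $\frac d{d\eta}\mathbb E\operatorname{tr}V=-\mathbb E\|V\|_F^2$.

**1) Scores.** Let $\Pi_{t-1/2}$ and $\Pi_t$ be the transcripts after the reports and after the uploads of round $t$. We call both kinds of index *steps*. Let $L=o(d^2)$ bound the length of the whole transcript, and let $L'=o(d)$ bound that of all reports. Put
$$\eta_0=\max\{\sqrt{d+L}/d,\ \sqrt{L'/d}\}\to0 .$$
For the analysis only, introduce $v_k=\sqrt\eta\,G_k+\zeta_k$, with independent standard Gaussian $\zeta_k$ and with $\eta\in(0,\eta_0)$ chosen below. Set
$$Z_k=(X_k,y_k,v_k),\qquad Z=(\omega,Z_1,\dots,Z_K),\qquad\mathcal G_t=\sigma(w,\omega,v_1,\dots,v_K,\Pi_t).$$
The density $\ell_k(Z_k|w)$ has score $U_k=\nabla_w\ln\ell_k=G_k-\sqrt\eta A_k\zeta_k$. Its Jacobian in $w$ is $-\tilde A_k$, where $\tilde A_k=A_k+\eta A_k^2$.

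Given $\omega$, the datasets that produce a given $\Pi_t$ form a product set $\prod_k\mathcal A_k(t)$. The factor $\mathcal A_k$ changes only when the PS receives a message from $k$. Hence the $Z_k$ are independent given $\mathcal G_t$, and
$$s_k(t):=\mathbb E[U_k|\mathcal G_t]=\nabla_w\ln\int_{\mathcal A_k(t)}\ell_k(X,y,v_k|w)\,dX\,dy,$$
$$H_k(t):=\nabla_ws_k(t)=\operatorname{Cov}(U_k|\mathcal G_t)-\mathbb E[\tilde A_k|\mathcal G_t].$$
Differentiation under the integral is valid because $\ell_k$ has Gaussian decay in $(X,y)$, locally uniformly in $w$.

Put $s_0=U_0=-w$, $H_0=-I$ and $U=\sum_{k\ge0}U_k$. Given $Z$, the vector $w$ is Gaussian with score $U$ and precision $\tilde Q=I+\sum_k\tilde A_k$. Define the random quantities
$$\langle f,g\rangle=\tfrac1d\mathbb E[f^\top g\,|\,Z],\qquad J_k(t)=\langle s_k(t),s_k(t)\rangle .$$
Write $\approx$ for equality up to $o_P(1)$. For a smooth square-integrable field $f$ with integrable Jacobian, integration by parts gives
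$$\langle f,U\rangle=-\tfrac1d\mathbb E[\operatorname{tr}\nabla_wf\,|\,Z]. \tag{9}$$

**2) Choice of $\eta$.** Let $V_k(t)=\operatorname{Cov}(G_k|\mathcal G_t)$. By the product structure, it does not depend on $v_j$ for $j\ne k$. Apply (F4) conditionally on $(w,\omega,\Pi_t)$. For every step,
$$\int_0^{\eta_0}\mathbb E\|V_k(t)\|_F^2\,d\eta\le\mathbb E\|G_k\|^2=O(d).$$
For every round, (F4) and the chain rule give
$$\int_0^{\eta_0}\mathbb E\operatorname{tr}\big[V_k(t-1)-V_k(t-\tfrac12)\big]d\eta=2I(\Pi_{t-1/2};v_k\,|\,w,\omega,\Pi_{t-1})\big|_{\eta=\eta_0}\le2L' .$$
The last integrand is the mean squared change of $\mathbb E[G_k|\mathcal G]$ caused by the reports. By Markov's inequality, some $\eta$ makes all these finitely many integrands $O(d/\eta_0)$ and $O(L'/\eta_0)=o(d)$, respectively. Since $\mathbb E\|U_k-G_k\|^2=O(\eta d)$, we obtain
$$\mathbb E\|V_k(t)\|_F^2=O(d/\eta_0),\qquad J_k(t-\tfrac12)\approx J_k(t-1). \tag{10}$$

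**3) Orthogonality.** Let $f$ be determined by $\mathcal G_t$ and $(Z_j)_{j\ne k}$, with $\mathbb E\|f\|^2=O(d)$. Then
$$\langle f,U_k\rangle\approx\langle f,s_k(t)\rangle. \tag{11}$$
Indeed, conditional independence and (10) give
$$\mathbb E\big|f^\top(G_k-\mathbb E[G_k|\mathcal G_t])\big|\le\mathbb E\big[\|f\|\,\|V_k(t)\|_F^{1/2}\big]=O\big(d\,(d\eta_0)^{-1/4}\big)=o(d),$$
and $U_k-G_k$ contributes $O(\sqrt\eta\,d)$.

The vectors $U_0,\dots,U_K$ are independent and centered, with covariances $O(1)I$. Hence $\langle U_j,U_k\rangle\approx0$ for $j\ne k$. By (11), $\langle s_j(t'),U_k\rangle\approx0$ for every step $t'$. Applying (11) again, at the later of the two steps, gives
$$\langle s_j(t'),s_k(t)\rangle\approx0\quad(j\ne k),\qquad\langle s_k(t),U\rangle\approx J_k(t),\qquad J_0\approx1. \tag{12}$$

**4) Resolvents.** Fix $k\ge1$ and $\nu\ge1$, and let $R=(\nu I+A_k)^{-1}$. We claim that for $i\in\{1,2\}$, all $j\ge0$ and all steps,
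$$\langle R^is_j(t),U\rangle\approx m_iJ_j(t). \tag{13}$$
Rotational invariance gives $\mathbb ER^i=(m_i+o(1))I$. Put $M=R^i-\mathbb ER^i$. By (9) and (12), it suffices to show $\mathbb E|\operatorname{tr}MH_j(t)|=o(d)$. For $j=0$ this follows from (F1).

For $j\ge1$, split $H_j(t)=H'+H''$ with $H'=V_j(t)-\mathbb E[\tilde A_j|\mathcal G_t]$. By Cauchy–Schwarz, $H''=\operatorname{Cov}(U_j|\mathcal G_t)-V_j(t)$ has expected nuclear norm $O(\sqrt\eta\,d)$. Since $\|M\|\le1$, it is negligible.

The map $X_k\mapsto R^i$ is $O(1)$-Lipschitz in Frobenius norm, because $\|R\|\le1$ and $\|X_kR\|\le\sqrt\xi$. Also
$$I(X_k;\mathcal G_t)\le I(G_k;v_k)+L=O(d+L).$$
Given $\mathcal G_t$, the matrix $H'$ is fixed. Apply (F3) to $Y=\operatorname{tr}(MH')/\|H'\|_F$ under the conditional law of $X_k$, and average. This gives $\mathbb EY^2=O(1+L/d)$. With (10),
$$\mathbb E|\operatorname{tr}MH'|=O\big(\sqrt{(d+L)/\eta_0}\big)=O(d\sqrt{\eta_0}),$$
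which proves (13).

**5) One upload.** Fix a round $t$ and a client $k$. With sums that include $j=0$, put
$$g=\sum_{j\ne k}s_j(t-\tfrac12),\qquad\gamma=\sum_{j\ne k}J_j(t-\tfrac12),\qquad f=g+s_k(t),\qquad\tilde U=g+U_k .$$
Both $Rf$ and $R^2\tilde U$ are determined by $\mathcal G_{t-1/2}$ and $Z_k$. By (11), their inner products with $\tilde U$ and with $U$ agree up to $o_P(1)$. By (9), $\langle R^2U_k,U\rangle=\operatorname{tr}(R^2\tilde A_k)/d\approx m_1-\nu m_2$. Together with (12) and (13), this gives
$$\langle f,f\rangle\approx\gamma+J_k(t),\qquad\langle f,R\tilde U\rangle\approx m_1(\gamma+J_k(t)),\qquad\langle R\tilde U,R\tilde U\rangle\approx m_1+(\gamma-\nu)m_2 .$$
Expanding the nonnegative squared norm of $f-R\tilde U/m_1$ yields
$$J_k(t)\le\frac1{m_1}-\nu+(\gamma-\nu)\Big(\frac{m_2}{m_1^2}-1\Big)+o_P(1). \tag{14}$$

There are finitely many schedules, so (14) holds simultaneously for all values of $\nu$ that (2) can produce. We now show by induction that $J_k(t)\le\lambda_k(t)+o_P(1)$. If $k\notin\mathcal S_t$, then $J_k(t)=J_k(t-\frac12)\approx J_k(t-1)$. If $k\in\mathcal S_t$, take $\nu$ from (2). Then $\gamma\le\nu+o_P(1)$, $m_2\ge m_1^2$, and $1/m_1-\nu=\lambda_k(t)$ by (F1). So (14) completes the induction.

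**6) The output.** We may project $\hat w$ onto the ball of radius $2\sqrt d$, which contains the posterior mean $w^\circ$ with probability tending to one. By (9) and (11),
$$1=\langle\hat w-w,U\rangle\approx\Big\langle\hat w-w,\sum_{k\ge0}s_k(T)\Big\rangle .$$
Cauchy–Schwarz and (12) give $\langle\hat w-w,\hat w-w\rangle\ge1/\Lambda(T)-o_P(1)$.

The left side equals $(\|\hat w-\tilde w\|^2+\operatorname{tr}\tilde Q^{-1})/d$, where $\tilde w=\mathbb E[w|Z]$. With $Q=I+\sum_kA_k$,
$$\mathbb E\|\tilde w-w^\circ\|^2=\mathbb E\operatorname{tr}(Q^{-1}-\tilde Q^{-1})=O(\eta d),\qquad\operatorname{tr}Q^{-1}/d\approx1/\Lambda^\circ .$$
Summing over the classes proves the lower bound.

**7) Attainment.** As there are finitely many schedules, it suffices to treat a fixed one. Put $e_k=h_k-\lambda_kw$ and $g=-w+\sum_{j\ne k}e_j$. Update (3) becomes
$$e_k\leftarrow(xR-I)g+xRG_k,$$
and $xR-I$ is a letter of type $k$.

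Call a vector a *term* if it is $Ww$ or $WN_jG_j$. Here $W$ is a possibly empty word and $N_j$ is a polynomial without constant term in a resolvent of $A_j$. In the second case, $W$ must not end in type $j$. The *head* of a term is the type of the first letter of $W$. If $W$ is empty, the head is $0$ or $j$, respectively. By induction, $e_k$ is a linear combination of terms with head $k$.

Terms with different heads have expected inner product $o(d)$. To see this, condition on the matrices $X_j$. The sources $w,G_1,\dots,G_K$ are then independent and centered, with covariances $I,A_1,\dots,A_K$, so only equal sources contribute.

- The source $w$ gives $\operatorname{tr}(W^\top W')$, the trace of a nonempty word.
- The source $G_j$ gives $\operatorname{tr}(W'NW^\top)$, with $N$ a bounded function of $A_j$. Writing $N$ as a constant plus a letter gives traces of nonempty words again.

In both cases (F2) applies.

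Suppose that $\mathbb E\|e_j\|^2/d\to\lambda_j$ for all $j$ before an update. Then $\mathbb E\|g\|^2/d\to\nu$. The matrix $(xR-I)^2$ is $(x^2m_2-1)I$ plus a letter of type $k$, and no term of $g$ has head $k$. After the update, therefore,
$$\mathbb E\|e_k\|^2/d\to(x^2m_2-1)\nu+x^2(m_1-\nu m_2)=x-\nu=\lambda_k(t).$$
Since $\hat w-w=(-w+\sum_ke_k)/\Lambda(T)$, we get $\mathbb E\|\hat w-w\|^2/d\to1/\Lambda(T)$. As $w^\circ$ is the posterior mean, $\mathbb E\|\hat w-w^\circ\|^2/d\to1/\Lambda(T)-1/\Lambda^\circ$.

Round the uploads to multiples of $1/d$ in $[-d,d]$. The updates have bounded operator norms, so this changes $\hat w$ by $o_P(1)$. Finally, a nonnegative variable that is at least $b-o_P(1)$ and whose mean tends to $b$ converges to $b$ in probability. ∎

### B. Proof of Lemma 1

The root $x$ in (2) is strictly increasing in $\nu$, and the values $\lambda_k^\circ=\alpha_k\phi(\Lambda^\circ)$ form a fixed point of (2). By induction, $\lambda_k(t)$ is nondecreasing. It stays strictly below $\lambda_k^\circ$ when $\alpha_k>0$, because a second client holds the class. Hence $\Delta$ is positive and nonincreasing, and
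$$\Lambda(t-1)\le x_k(t)\le\Lambda(t)\qquad(k\in\mathcal S_t).$$
Let $x=x_k(\tau_k(t))$, or $x=0$ if $k$ has not been delivered. Then
$$\lambda_k^\circ-\lambda_k(t)=p_k\,\frac{1+\xi\Lambda^\circ}{1+\xi x}\,(\Lambda^\circ-x).$$
The fraction is at least one, so summing over $k$ gives (4).

If every client is delivered infinitely often, the limit of $\Lambda(t)$ solves $\Lambda=1+\alpha\phi(\Lambda)$ and so equals $\Lambda^\circ$. The fraction then tends to one, which gives (5). ∎

### C. Proof of Theorem 2

Each client has a class with $p_{kc}\ge\theta_c\pi_k/C$. Every feasible point of (6) therefore has $u_k=O(\ln K)$, and $\Gamma=O(\ln K/K)$.

**1) Converse.** Take any realized schedule, with $n_k$ deliveries of client $k$ in $T$ rounds. Let $a_c$ be the final progress of class $c$, and let $\underline a=\min_ca_c$. We bound $\underline a$ from above and may assume that it is positive.

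Fix a class. On the axis $[0,a_c]$, round $t$ occupies $[a(t-1),a(t)]$. The rounds that deliver $k$ occupy a fraction $r_{kc}$ of the axis, and $\sum_kr_{kc}\le B$. They split the rest into at most $n_k+1$ *silent intervals*.

If a point of round $t$ lies in a silent interval of $k$, its distance from the left endpoint is at most $a(t)-a(\tau_k(t))$. Also $\int_0^g(e^y-1)\,dy=g\psi(g)$. Integrating the progress form of (4) over the axis thus gives
$$\sum_kp_{kc}\sum_{\text{silent intervals }I\text{ of }k}|I|\,\psi(|I|)\le(1-\theta_c)\,a_c. \tag{15}$$

Put $\epsilon=\sqrt\Gamma$. Define a function $g_k$ on the axis, equal to $|I|$ on each silent interval $I$ and to $\epsilon$ elsewhere. Let $1/u_{kc}$ be the mean of $1/g_k$. Then
$$\frac1{u_{kc}}\le\frac{n_k+1}{\underline a}+\frac{r_{kc}}\epsilon .$$
Jensen's inequality for $f\mapsto\psi(1/f)$ and (15) give
$$\sum_kp_{kc}\psi(u_{kc})\le1-\theta_c+\psi(\epsilon)\le s(1-\theta_c),\qquad s:=1+\frac{\psi(\epsilon)}{\min_{c'}(1-\theta_{c'})}.$$
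Hence $u_k=\min_cu_{kc}/s$ is feasible for (6). For every $K$ and $T$, it follows that
$$\frac1{s\Gamma}\le\frac1{\underline a}\sum_k\frac{n_k+1}{q_k}+\frac{BC}{q_0\epsilon}.$$
For large $K$ this becomes
$$\underline a\le\Gamma\big(1+O(\sqrt\Gamma)\big)\sum_k\frac{n_k+1}{q_k}. \tag{16}$$

The sum $\sum_kn_k/q_k$ minus the number of attempts is a martingale in $T$, with increments bounded by $B/q_0$. By Chebyshev's inequality, $\sum_kn_k/q_k\le BT+2B\sqrt T/q_0$ with probability at least $3/4$, for every protocol and every $d$.

Since $\mathcal E(T)=\Theta(e^{-\underline a})$, Theorem 1 and (16) give $\rho^\star\le B\Gamma(1+O(\sqrt\Gamma))$. For an arbitrary link process, apply (16) with all $q_k=1$ and use $\sum_kn_k\le BT$.

**2) Good phases exist.** Fix $i$ and $c$. Heavy clients have age zero. The other terms of (8) are independent, lie in $[0,\kappa]$, and have means $p_{kc}\psi(u_k')\le p_{kc}\psi(u_k)$. By Chernoff's bound, (8) fails with probability at most
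$$\exp\big(-\delta^2(1-\theta_c)/(3\kappa)\big)=\exp(-\Omega(K^{1/21})).$$
A union bound over the $CK/\kappa$ pairs shows that a draw succeeds with probability tending to one. The due times have period $K$, so (8) then holds for all $i$.

**3) Progress per batch.** Let $t_i$ be the round in which batch $i$ is completed. For large $i$, let $i_k\le i$ be the last batch containing $k$. Then
$$\tau_k(t_i)-1\ge t_{i_k-1},\qquad(i-i_k+1)\kappa\le\mathrm{age}_k(i)+\kappa .$$
By (5), $\Delta(t_i)\le e^\kappa\sum_kp_k\Delta(t_{i_k-1})$ for each class and all large $i$.

Put $\gamma=1-2\delta$. Using $e^{\gamma y}-1\le\gamma(e^y-1)$ and (8), we get for large $K$
$$e^\kappa\sum_kp_ke^{\gamma(\mathrm{age}_k(i)+\kappa)}\le e^{2\kappa}\big(\theta+\gamma(1+\delta)(1-\theta)\big)\le e^{2\kappa}\big(1-\delta(1-\theta)\big)\le1 .$$
By induction on $i$, the sequence $e^{\gamma\kappa i}\Delta(t_i)$ is bounded. Thus the long-run progress is at least $\gamma$ per unit of virtual time.

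**4) Rounds per batch.** We have $e^u-1\le(u+2)\psi(u)$. Each heavy client therefore uses at least $\kappa/(u_k+2)$ of some budget in (6), so there are $O(\ln K/\kappa)$ heavy clients. Give client $k$ the weight $1/q_k$. The total weight due per unit of virtual time is at most
$$\frac1\Gamma+\frac1{q_0}+O\Big(\frac{\ln K}{\kappa^2}\Big)=\frac{1+O(\delta)}\Gamma .$$

Consider a batch of weight $W$, and let $n_0=\lceil8(B+\ln K)/q_0\rceil$. While at least $n_0$ members are pending, Chernoff's bound shows that, with probability at least $1-1/K$, every RB has at least $B$ eligible pending members. All $B$ RBs are then used. Each attempt removes one unit of weight in expectation, so this phase lasts at most $W/(B(1-1/K))$ rounds on average.

Afterwards, each round delivers a member with probability at least $q_0^2$. This adds $O(\ln K)$ rounds on average.

There are $1/\kappa$ batches per unit of virtual time. The mean number of rounds per unit is therefore at most $(1+O(\delta))/(B\Gamma)$. The durations of successive periods are i.i.d., so the strong law gives, almost surely and for every class,
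$$\liminf_{T\to\infty}a(T)/T\ge B\Gamma(1-O(\delta)).$$
The schedule does not depend on $d$, and Theorem 1 completes the proof. ∎

### D. Proof of Theorem 3

(i) The point $u_k=u_0$ is always feasible, which gives the first inequality. Averaging the constraints of (6) over the classes gives
$$\sum_k\pi_k\psi(u_k)\le\psi(u_0). \tag{17}$$
This is exactly the IID constraint, so $\Gamma\le\Gamma_{\rm IID}$. By convexity, (17) implies $\sum_k\pi_ku_k\le u_0$. Cauchy–Schwarz then gives $\sum_k1/u_k\ge(\sum_k\sqrt{\pi_k})^2/u_0$.

(ii) By (7), $\pi_ku_k^2\psi'(u_k)$ does not depend on $k$. Since $\psi'$ is positive and increasing, $\pi_j\ge\pi_k$ implies $u_j\le u_k$. This in turn implies $\pi_ju_j^2\ge\pi_ku_k^2$.

(iii) For $\sigma<1$, we have $(\sum_k\sqrt{\pi_k})^2\sim K(1-\sigma)/(1-\sigma/2)^2$, and (i) applies.

For $\sigma\ge1$, put $M=1/(K\pi_K)=K^{\sigma-1}\sum_{k\le K}k^{-\sigma}$, which tends to infinity. It suffices to show $K\Gamma\sim\ln M$. At the optimum, Jensen's inequality and (17) give
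$$\psi(K\Gamma)\le\frac1K\sum_k\psi(u_k)\le M\psi(u_0).$$
Hence $K\Gamma\le(1+o(1))\ln M$.

For the reverse bound, take $u_k=\ln M-(2\sigma+1)\ln\ln M$ for $k>K/\ln^2M$, and $u_k=u_0/2$ otherwise. The first group has total share at most $(\ln M)^{2\sigma}/M$, so it contributes at most $1/\ln M$ to (17). The second contributes at most $\psi(u_0)/2$. The point is thus feasible for large $K$, and $\sum_k1/u_k\le(1+o(1))K/\ln M$. ∎

### E. Proof of Theorem 4

All classes follow the same recursion, with $p_k=\theta\pi_k$. By Theorem 1, it suffices to bound $a(T)/T$.

(i) Every client is delivered in any $\lceil K/B\rceil$ consecutive rounds. By (5), the exponent is at least $\ln(1/\theta)/\lceil K/B\rceil$.

Conversely, $n_k\le n:=\lceil BT/K\rceil$. At most $2B$ clients have $r_{kc}>1/2$. Every other client has at most $n+1$ silent intervals, of total length at least $a(T)/2$. Convexity of $g\psi(g)$ and (15) give
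$$\psi\Big(\frac{a(T)}{2n+2}\Big)\sum_{k>2B}p_k\le2 .$$
For fixed $\sigma$ and $B$, the sum is bounded away from zero as $K\to\infty$. Hence $a(T)=O(n+1)$.

(ii) Some client is undelivered in each round. By (4), each round therefore adds at most $\ln(1/p_K)$ to the progress. Also by (4), each silent interval of client $K$ has length at most $\ln(1/p_K)$. Thus $a(T)\le(2n_K+1)\ln(1/p_K)$.

(iii) Suppose QAW gives RB $b$ to client $K$. Every unscheduled client must be ineligible on $b$, since otherwise an exchange would increase the scheduled share. There are at least $K-B$ unscheduled clients among the other $K-1$. By a union bound, client $K$ is scheduled with probability at most
$$B\binom{K-1}{B-1}(1-q_0)^{K-B}\le BK^{B-1}(1-q_0)^{K-B}.$$
The eligible sets are i.i.d. across rounds, so the strong law gives the claim. ∎

## References

[1] M. M. Wadu, S. Samarakoon, and M. Bennis, "Joint client scheduling and resource allocation under channel uncertainty in federated learning," arXiv:2106.06796, 2021.

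[2] T. Nishio and R. Yonetani, "Client selection for federated learning with heterogeneous resources in mobile edge," *IEEE ICC*, 2019.

[3] H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, "Scheduling policies for federated learning in wireless networks," *IEEE Trans. Commun.*, 2020.

[4] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Update aware device scheduling for federated learning at the wireless edge," *IEEE ISIT*, 2020.

[5] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Age-based scheduling policy for federated learning in mobile edge networks," *IEEE ICASSP*, 2020.

[6] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, 1985.

[7] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," *ICML*, 2016.

[8] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," *Allerton Conf.*, 2019.

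[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[10] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[11] E. Dobriban and Y. Sheng, "WONDER: Weighted one-shot distributed ridge regression in high dimensions," arXiv:1903.09321, 2019.

[12] OpenAI, "Posterior replicas and conditional information in Gaussian regression," preprint, github.com/openai/math, 2026.

[13] T. P. Minka, "Expectation propagation for approximate Bayesian inference," *UAI*, 2001.

[14] C.-J. Wang, C.-K. Wen, S.-H. Tsai, and S. Jin, "Decentralized expectation consistent signal recovery for phase retrieval," *IEEE Trans. Signal Process.*, 2020.

[15] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

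[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[17] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

[18] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.
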